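# Team Size for Holding Dominance Regions among Polygonal Obstacles in Non-anticipative Information Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faster pursuer that knows the evader's future motion can capture it in the closure of its initial dominance region. Huang, Liang, Xu and Deng showed that one non-anticipative pursuer may fail to do so near an obstacle. This article determines, up to constant factors, how many non-anticipative pursuers make up for the missing information. The players have simple motion in a planar polygonal region with at most $n$ vertices. The speed ratio $\alpha>1$ is fixed, and all pursuers start from one point, at shortest path distance $d$ from the evader. For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0(\alpha)$, we prove that
$$\Theta\big(n+n^{3/4}\varepsilon^{-1/2}\big)$$
pursuers are sufficient, and in the worst case necessary, to capture the evader before it gets farther than $\varepsilon d$ from its initial dominance region. No finite team can guarantee $\varepsilon=0$, even with a single corner. The lower bound holds against randomized teams and uses an evader that observes nothing. Finally, we apply the result to target defense games.

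## 1. Introduction

The outcome of a pursuit-evasion game depends on what the players know [1]. In the non-anticipative information pattern [2], a pursuer may use everything that the evader has done so far, and nothing that it will do later. The geometric method tries to decide such games from the evader's dominance region, the set of points that the evader can reach first.

Without obstacles, the method is well understood. Parallel pursuit keeps the evader in its initial Apollonius disc; see Dutkevich and Petrosyan [3]. Dorothy et al. [4] obtained capture in any neighborhood of that disc by state feedback. Ivanov and Koshkin [5] treated discrete-time pursuers guarding a convex target. Zhao and Ji [6] showed that a team no slower than the evader wins exactly when the dominance regions and the target have no common point. In particular, a second identical pursuer starting from the same point adds nothing.

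Less is known with obstacles. Oyler, Kabamba and Girard [7] constructed dominance regions for the shortest path distance. Yan et al. [8] gave sufficient winning conditions, one of which applies the strategy of [4] in an obstacle-free neighborhood. Zhao and Ji [6] showed that smallest winning coalitions can be arbitrarily large when obstacles cut the target into many components.

The closest work is that of Huang, Liang, Xu and Deng [9]. They proved that an anticipative pursuer can always prevent the evader leaving its initial dominance region, and they called strategies with this property PELIDR. They gave a corner at which one pursuer has no PELIDR non-anticipative strategy, and a sufficient condition for such a strategy at a single corner. They left general obstacles open, and their example does not measure how much is lost.

We ask how many non-anticipative copies of the pursuer can replace the anticipative one. The copies share a starting point, so the dominance region does not depend on their number. The contributions are the following.

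(a) At one right-angled corner, there is an initial state from which the evader escapes any $k$ pursuers by a distance of order $d/k^2$ (Theorem 7).

(b) We construct regions with at most $n$ vertices in which a small tolerance $\varepsilon d$ requires $\Omega(n+n^{3/4}\varepsilon^{-1/2})$ pursuers (Theorem 9).

(c) We prove that $O(n+n^{3/4}\varepsilon^{-1/2})$ pursuers suffice in every such region and from every initial state (Theorem 10).

(d) We obtain the same order for exact confinement by pursuers with a small capture radius or a small extra speed (Corollary 17).

Part (a) is a quantitative form of the example in [9, Section 4.1], and it is the building block of (b). Part (c) uses classical parallel pursuit locally. Its square-root spacing of waiting points resembles the placement of Steiner points for approximate shortest paths [10]. Trading knowledge of the future for several parallel strategies is a familiar idea in online algorithms with advice [11].

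Section 2 defines the game and states the main theorem. Sections 3 and 4 prove the lower bound, and Section 5 proves the upper bound. Section 6 gives applications, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$. The speed ratio $\alpha>1$ is fixed. The positive constants $c,C,c_1,\dots$ and those implicit in $O,\Omega,\Theta$ depend only on $\alpha$. Let
$$\kappa=\frac{\alpha+1}{\alpha-1},\qquad F(n,\varepsilon)=n+n^{3/4}\varepsilon^{-1/2}.$$

### 2.2 Polygonal regions and shortest path distance

A *polygonal region* is a connected set $X\subseteq\mathbb R^2$ that is the closure of its interior and whose boundary consists of pairwise disjoint simple polygonal curves. These have finitely many edges in total, which may be segments, rays or lines. The set of vertices is $V$.

Let $d_L(x,y)$ be the length of a shortest path from $x$ to $y$ in $X$. Such a path exists, is polygonal, and bends only at points of $V$ [12, Chapter 15]. We write $B(x,r)=\{y\in X:d_L(x,y)\le r\}$.

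### 2.3 The game and its information pattern

The evader follows a $1$-Lipschitz trajectory $\gamma:[0,\infty)\to X$ with $\gamma(0)=e$. Each of $k$ pursuers follows an $\alpha$-Lipschitz trajectory in $X$ starting from the same point $p\ne e$. Put $d=d_L(p,e)$. Capture occurs at the first time $t_f$ at which some pursuer coincides with the evader.

A strategy assigns the pursuers' trajectories to each $\gamma$. It is *non-anticipative* if evader trajectories that agree on $[0,t]$ receive responses that agree on $[0,t]$. All strategies below are non-anticipative.

**Lemma 1.** *A pursuer at $d_L$-distance $\ell$ from the evader at time $t$ can stay within distance $\ell$ of it and capture it by time $t+\ell/(\alpha-1)$.*

**Proof.** The pursuer runs to $\gamma(t)$ along a shortest path. At each time $\tau\ge t+\ell/\alpha$, it occupies $\gamma(\min\{\tau,\,t+\alpha(\tau-t)-\ell\})$. At every time $\tau\ge t$, its distance from the evader is at most $\max\{0,\ell-(\alpha-1)(\tau-t)\}$. ∎

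We call this motion *chasing*.

### 2.4 Dominance region and team size

Let
$$a(x)=d_L(p,x),\qquad b(x)=d_L(e,x),\qquad \phi=a-\alpha b.$$
The initial dominance region is $\mathcal D=\{\phi>0\}$, and we put $\Gamma=\{\phi=0\}$. The function $\phi$ is $(\alpha+1)$-Lipschitz for $d_L$. The triangle inequality gives
$$\frac d{\alpha+1}\le b(x)\le\frac d{\alpha-1}\qquad(x\in\Gamma).\tag{1}$$

**Definition 2.** A strategy *holds $\mathcal D$ within $\varepsilon$* if, for every $\gamma$, we have $t_f<\infty$ and $d_L(\gamma(t),\mathcal D)\le\varepsilon d$ for all $t\le t_f$. Let $K(n,\varepsilon)$ be the least $k$ such that $k$ pursuers have such a strategy for every polygonal region with at most $n$ vertices and all $p\ne e$.

**Theorem 3.** *For every $\alpha>1$, there are $c,C>0$ and $\varepsilon_0\in(0,1]$ such that*
$$c\,F(n,\varepsilon)\le K(n,\varepsilon)\le C\,F(n,\varepsilon)\qquad\text{for all }n\ge1,\ 0<\varepsilon\le\varepsilon_0 .$$

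The lower bound follows from Lemma 6 and Theorem 9, and the upper bound from Theorem 10.

Solving for $\varepsilon$ reveals an abrupt transition. The worst-case escape distance against $k$ pursuers is $\Theta(d)$ for $1\le k<cn$, the same order as against one pursuer. For $k\ge2Cn$, it is $\Theta(d\,n^{3/2}/k^2)$. Thus it falls from order $d$ to order $d/\sqrt n$ while the team grows by a constant factor.

**Remark 4.** In [9], speeds are constant and controls are piecewise continuous. Theorem 3 also holds in that model. The lower bound uses only polygonal evader paths of unit speed.

For the upper bound, let $q(\cdot)$ be the trajectory of one of our pursuers, with $q(t)=p$ for $t\le0$. During $[j\tau,(j+1)\tau]$, a constant-speed pursuer goes from $q((j-1)\tau)$ to $q(j\tau)$. It uses a shortest path, padded to length $\alpha\tau$ by steps back and forth. It stays within $3\alpha\tau$ of $q$, and it starts chasing when $q$ meets the evader. Capture is delayed by at most $3\alpha\tau/(\alpha-1)$, where $\tau>0$ is arbitrary.

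## 3. Lower bound with a single corner obstacle

### 3.1 Incompatible runs

A *run* is a polygonal path $\gamma:[0,T]\to X$ of unit speed that starts at $e$. A pursuer *stops* a run if it captures the evader by time $T$.

**Definition 5.** Let $\Delta>0$. Runs $\gamma_i:[0,T_i]\to X$, $1\le i\le N$, with endpoints $x_i$ form a *$\Delta$-family* if the following conditions hold.

(i) $T_i<d$ and $\phi(x_i)<-(\alpha+1)\Delta$ for every $i$.

(ii) For all $i\ne j$, there is $t\le\min\{T_i,T_j\}$ such that $\gamma_i=\gamma_j$ on $[0,t]$ and
$$B(p,\alpha t+\Delta)\cap B\big(x_i,\alpha(T_i-t)+\Delta\big)\cap B\big(x_j,\alpha(T_j-t)+\Delta\big)=\emptyset .\tag{2}$$

A $\Delta$-family is also a $\Delta'$-family for $0<\Delta'\le\Delta$.

**Lemma 6.** *Every run of a $\Delta$-family ends farther than $\Delta$ from $\mathcal D$. Under any strategy, $k$ pursuers stop at most $k$ of the runs. This remains true if the pursuers have speed $\alpha+\Delta/(2d)$ and capture at $d_L$-distance $\Delta/2$.*

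**Proof.** The first claim follows from (i) and the Lipschitz bound on $\phi$.

Consider one of the stronger pursuers. Modify its strategy so that it chases from the first time it is within $\Delta/2$ of the evader. The modified strategy is non-anticipative, and by Lemma 1 the pursuer then remains within $\Delta/2$.

Suppose that it stops both $\gamma_i$ and $\gamma_j$. At the time $t$ in (ii), it has the same position $z$ against both runs. Since $t\le T_i<d$, we have $d_L(p,z)\le\alpha t+\Delta$ and
$$d_L(z,x_i)\le\Big(\alpha+\frac{\Delta}{2d}\Big)(T_i-t)+\frac\Delta2\le\alpha(T_i-t)+\Delta .$$
The same holds for $j$, contradicting (2). Hence each pursuer stops at most one run. ∎

### 3.2 The example

**Theorem 7.** *Let $X=\mathbb R^2\setminus\{(\xi_1,\xi_2):|\xi_2|<\xi_1\}$, $p=(0,-2)$ and $e=(0,1/\alpha)$. For every integer $M\ge1$, there is a $(c_1/M^2)$-family of $M$ runs. In particular, no finite team starting at $p$ has a PELIDR non-anticipative strategy.*

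The proof rests on a Euclidean lemma, which Section 4 also uses.

**Lemma 8.** *Let $s>0$, $E\in\mathbb R^2$ and $P=E-(0,2s)$. For an integer $M\ge1$, put*
$$\delta=\frac{s}{160(\alpha+1)^3M^2}.$$
*The sector with apex $E$ spanned by $(0,-1)$ and $(1,-1)$ contains points $x_1,\dots,x_M$ with the following properties.*

*(a) $\|x_i-E\|\le s+\delta$ and $\alpha\|x_i-E\|+\delta<\|x_i-P\|$.*

*(b) $\|x_i-P\|-s-\alpha\|x_i-E\|\le-(\alpha-1)\delta$.*

*(c) If $\|z-P\|\le s+\delta$, then $\|z-x_i\|\le\alpha\|x_i-E\|+\delta$ for at most one $i$.*

**Proof.** Let $f(x)=\|x-P\|-s-\alpha\|x-E\|$. Consider the ray $E+\rho(\sin\theta,-\cos\theta)$, $\rho\ge0$, where $0\le\theta\le\pi/4$. Along it, $f$ decreases at a rate between $\alpha-1$ and $\alpha+1$. It equals $s$ at $\rho=0$, and it equals $s(\sqrt{5-4\cos\theta}-1-\alpha)<0$ at $\rho=s$. So it has a unique zero $y(\theta)$, which is continuous in $\theta$ and satisfies
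$$\frac s{\alpha+1}\le\|y(\theta)-E\|\le s,\qquad\|y(\theta)-P\|\le2s .$$

Let $\nu(\theta)$ be the unit vector from $P$ toward $y(\theta)$. Its first coordinate is $0$ at $\theta=0$ and at least $1/(3(\alpha+1))$ at $\theta=\pi/4$. Choose $\theta_i$ so that this coordinate equals $i/(3(\alpha+1)M)$, and write $y_i=y(\theta_i)$, $\nu_i=\nu(\theta_i)$. Then
$$\|\nu_i-\nu_j\|^2\ge\frac1{9(\alpha+1)^2M^2}\qquad(i\ne j).\tag{3}$$
Let $x_i$ lie at distance $\delta$ beyond $y_i$ on its ray. Then $-(\alpha+1)\delta\le f(x_i)\le-(\alpha-1)\delta$. Since $(\alpha+2)\delta<s$, both (a) and (b) follow.

Suppose that $\|z-x_i\|\le\alpha\|x_i-E\|+\delta$. Using $f(y_i)=0$, we obtain
$$\|y_i-P\|-(z-P)\cdot\nu_i\le\|z-y_i\|\le\|y_i-P\|-s+(\alpha+2)\delta .$$
Thus $(z-P)\cdot\nu_i\ge s-(\alpha+2)\delta$. If this also holds for some $j\ne i$, and $\|z-P\|\le s+\delta$, then
$$\|\nu_i+\nu_j\|\ge2\,\frac{s-(\alpha+2)\delta}{s+\delta}\ge2\Big(1-\frac{2(\alpha+1)\delta}s\Big).$$
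Consequently,
$$\|\nu_i-\nu_j\|^2=4-\|\nu_i+\nu_j\|^2\le\frac{16(\alpha+1)\delta}s=\frac1{10(\alpha+1)^2M^2},$$
which contradicts (3). ∎

**Proof of Theorem 7.** Apply Lemma 8 with $s=1$, $E=(0,0)$ and $P=p$. Let $\gamma_i$ go from $e$ to the corner $E$ and then to $x_i$. Its duration is less than $d=2+1/\alpha$.

On the sector, $a(x)=\|x-P\|$ and $b(x)=1/\alpha+\|x-E\|$. Hence (b) gives condition (i) with $\Delta=\delta/(2\kappa)$. The runs agree until $t=1/\alpha$. Since $d_L$ is at least the Euclidean distance and $\Delta\le\delta$, property (c) gives (2). The last assertion follows from Lemma 6 with $M=k+1$. ∎

## 4. Lower bound with general polygonal obstacles

**Theorem 9.** *There are $c>0$ and $\varepsilon_0\in(0,1]$ with the following property. For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, some polygonal region with at most $n$ vertices, with suitable $p$ and $e$, has an $\varepsilon d$-family of at least $cF(n,\varepsilon)$ runs.*

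We place order $n$ copies of Lemma 8 in rooms of side about $n^{-1/2}$. Each pursuer must choose a room before the evader reveals its own choice. We first use corridors of width zero, and then thicken them.

### 4.1 Rooms and corridors

Let $m\ge1$ be an integer and $s=1/(4m)$. For $1\le i,j\le m$, the *room* $Q_{ij}$ is the closed axis-parallel square of side $2s$ centered at $((4i-2)s,(4j-2)s)$. Let $E_{ij}$ and $P_{ij}$ be the midpoints of its top and bottom sides. Put $e=(-1,-4)$ and $p=(2,0)$. Each room has two routes.

- The *evader route* goes up from $e$ to height $(4j-1)s+is/(m+1)$, right to abscissa $(4i-2)s$, and down to $E_{ij}$.
- The *pursuer route* goes up from $p$ to height $(4j-4)s+is/(m+1)$, left to abscissa $(4i-2)s$, and up to $P_{ij}$.

Within a row, an evader route passes above those with smaller $i$, and a pursuer route passes below those with larger $i$. So the routes form two disjoint trees, which meet the rooms only at their leaves. Evader routes have length less than $8$, and pursuer routes have length less than $4$.

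The evader routes cross the strip $-1<\xi_1<0$ at distinct heights, and the pursuer routes cross $1<\xi_1<2$ at distinct heights. In a thin neighborhood of each crossing, insert $\lceil8\alpha\rceil$ axis-parallel hairpin folds of adjustable length at most $1/2$. This can add any prescribed length in $(0,8\alpha]$, with $O(1)$ bends and no new intersections. Adjust the folds so that every evader route has length $8$ and every pursuer route has length $8\alpha-s$.

Let $X_0$ be the union of the rooms and routes. In this subsection and the next, distances are measured along paths in $X_0$.

Two evader routes share an initial part of length between $4$ and $5$. Two pursuer routes share an initial part of length at most $1$. Hence different rooms are at distance at least $6$, while each room has diameter less than $1$. For $x$ in a room with entrances $E$ and $P$, it follows that
$$a(x)=8\alpha-s+\|x-P\|,\qquad b(x)=8+\|x-E\|.\tag{4}$$
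Moreover, $a\ge8\alpha+s$ on the evader tree. We also have $d=8\alpha+s+8$, so $16<d<9(\alpha+1)$.

### 4.2 Two families of runs

*Family I* has one run for each room. The run follows the evader route to $E$, the segment from $E$ to $P$, and the pursuer route backward, and it is cut off at time $T=8+1/\alpha$. At its endpoint, $b=T$ and $a\le8\alpha+s-1/\alpha$, so $\phi\le-3/4$. Condition (i) holds with
$$\Delta_{\rm I}=\frac1{2(\alpha+1)}.$$

*Family II* has $M$ runs for each room. They follow the evader route to $E$ and then go straight to the points $x_1,\dots,x_M$ of Lemma 8. These points lie in the room by (a). By (4) and (b), condition (i) holds with
$$\Delta_{\rm II}=\frac{\delta}{2\kappa}=\frac{c_2}{mM^2}.$$

In both families, $\Delta\le1/4$ and every run satisfies $\alpha(T-4)\le4\alpha+1$. Every run also ends within distance $1$ of the entrance $P$ of its room. We verify (ii) in two cases.

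*Case 1: the runs use different rooms, with pursuer entrances $P$ and $P'$.* Take $t=4$, and suppose that $z$ lies in the three balls of (2). Then $z$ is on the pursuer tree, with $a(z)\le4\alpha+1/4$. It is within $4\alpha+9/4$ of both $P$ and $P'$.

A path from $z$ needs length at least $4\alpha-1/2$ to reach a room, and at least $6$ more to reach a second room. So the shortest paths from $z$ to $P$ and $P'$ stay in the pursuer tree. The distance from $P$ to $P'$ in that tree is therefore at most $8\alpha+9/2$. But it is at least $2(8\alpha-s-1)\ge16\alpha-5/2$, a contradiction.

*Case 2: the runs belong to Family II and use the same room.* Take $t=8$, and suppose that $z$ lies in the three balls. By (a),
$$d_L(z,x_i)\le\alpha\|x_i-E\|+\delta<\|x_i-P\|<1 .$$
So $z$ lies in the room or on the evader tree. The latter is impossible, because $a(z)\le8\alpha+\delta<8\alpha+s$. Now (4) gives $\|z-P\|\le s+\delta$, which contradicts (c).

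### 4.3 Proof of Theorem 9

Let $X_\sigma=X_0+[-\sigma,\sigma]^2$. The set $X_0$ consists of $O(m^2)$ axis-parallel segments and squares. For small $\sigma>0$, two thickened pieces meet only if the original pieces meet. Then $X_\sigma$ is a polygonal region with at most $C_0m^2$ vertices.

Let $d_\sigma$ be the shortest path distance of $X_\sigma$. Clearly $d_\sigma\le d_0$ on $X_0$. If $x_\sigma\to x$ and $y_\sigma\to y$ as $\sigma\to0$, with $x_\sigma,y_\sigma\in X_\sigma$, then the Arzelà–Ascoli theorem applied to shortest paths gives
$$\liminf_{\sigma\to0} d_\sigma(x_\sigma,y_\sigma)\ge d_0(x,y).$$
Thus $d_\sigma\to d_0$ on $X_0$, and the strict inequalities in (i) persist for small $\sigma$. So does (2), since otherwise a limit of common points would lie in the three balls of $X_0$. There are finitely many runs, so one $\sigma$ serves both families.

Suppose that $n\ge C_0$, and take $m=\lfloor\sqrt{n/C_0}\rfloor$. If $\varepsilon\le1/(18(\alpha+1)^2)$, then Family I is an $\varepsilon d$-family of size $m^2$. Family II is an $\varepsilon d$-family whenever $1\le M\le c_3(m\varepsilon)^{-1/2}$. We obtain a family of size
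$$m^2\max\big\{1,\lfloor c_3(m\varepsilon)^{-1/2}\rfloor\big\}=\Omega\big(m^2+m^{3/2}\varepsilon^{-1/2}\big)=\Omega(F(n,\varepsilon)).$$

If $n<C_0$, then $F(n,\varepsilon)=O(\varepsilon^{-1/2})$. After decreasing $\varepsilon_0$ if necessary, Theorem 7 with $M=\lfloor(c_1/(3\varepsilon))^{1/2}\rfloor$ gives the required family. ∎

## 5. A matching strategy with general polygonal obstacles

**Theorem 10.** *Let $X$ be a polygonal region with at most $n$ vertices, where $n\ge1$. Let $p\ne e$ and $\varepsilon>0$. A team of at most $CF(n,\varepsilon)$ pursuers can capture the evader by time $d/(\alpha-1)$, and at most $\varepsilon d$ time units after its first visit to $\Gamma$. In particular, the team holds $\mathcal D$ within $\varepsilon$.*

We say that a group of pursuers *guards* $S\subseteq\Gamma$ *with lag $\tau$* if $\gamma(T)\in S$ implies that one of them meets the evader by time $T+\tau$. We will cover $\Gamma$ by balls and guard each ball separately. Every pursuer ignores the others. Define
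$$h(x)=d_L(x,V\cup\{p\}),\qquad\Lambda=5+\frac8{\alpha-1}.$$

### 5.1 Guarding one ball

We need two facts. The first is a form of the classical nesting of Apollonius discs under parallel pursuit (compare [3] and [9, Section 3]). Their proofs are in Appendices A and B.

**Proposition 11.** *In the obstacle-free plane, let the pursuer start at $y$ and the evader at $z$. The pursuer has a strategy that captures within time $\|y-z\|/(\alpha-1)$ and has the following property for every $\eta\ge0$. If, before capture, the evader is at a point $x$ with*
$$\|y-x\|\le\alpha\|z-x\|+\eta,\tag{5}$$
*then the players are at most $\kappa\eta$ apart at that moment.*

**Proposition 12.** *If $0<r<h(w)$, then $B(w,r)$ is compact and convex. In particular, $d_L$ is the Euclidean distance on it.*

**Lemma 13.** *For any $v\in X$ and $r>0$, one pursuer can guard $\Gamma\cap B(v,r)$ with lag $\kappa r$.*

**Proof.** The pursuer runs to $v$, arriving at time $t_v=a(v)/\alpha$. It waits until the evader is in $B(v,2r)$, and then chases.

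Suppose that $\gamma(T)=x\in\Gamma\cap B(v,r)$. Then $T\ge b(x)=a(x)/\alpha\ge t_v-r$. At time $\max\{T,t_v\}\le T+r$, the evader is therefore in $B(v,2r)$. By Lemma 1, capture occurs by time $T+r+2r/(\alpha-1)=T+\kappa r$. ∎

**Lemma 14.** *Let $0<\eta\le r$ and $h(w)>\Lambda r$. At most $19\sqrt{r/\eta}$ pursuers suffice to guard $\Gamma\cap B(w,r)$ with lag $\kappa\eta/(\alpha-1)$.*

**Proof.** By Proposition 12, $B(w,\Lambda r)$ is convex. The set $S=\{y:d_L(w,y)=3r\}$ lies on a Euclidean circle of radius $3r$. Choose a maximal subset of $S$ whose points are more than $\sqrt{\eta r}$ apart, and call its points *posts*. There are at most $6\pi\sqrt{r/\eta}\le19\sqrt{r/\eta}$ posts.

We first show that every $x\in B(w,r)$ has a post $y$ with
$$a(y)+\|y-x\|\le a(x)+\eta.\tag{6}$$
Since $d_L(p,w)>5r$, a shortest path from $p$ to $x$ has a last point $x'$ with $d_L(w,x')=5r$. By convexity, the rest of the path is the segment $[x',x]$. This segment meets $S$ at a point $y_0$, which is at least $2r$ from both ends.

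Take a post $y$ with $\|y-y_0\|^2\le\eta r$. Apply the inequality
$$\|v+\xi\|\le\|v\|+\frac{v\cdot\xi}{\|v\|}+\frac{\|\xi\|^2}{2\|v\|}$$
with $\xi=y-y_0$, once for $v=y_0-x'$ and once for $v=y_0-x$. The linear terms cancel, so $\|x'-y\|+\|y-x\|\le\|x'-x\|+\eta/2$. Adding $a(x')$ and using $a(y)\le a(x')+\|x'-y\|$ proves (6).

Assign one pursuer to each post $y$. It acts in three phases.

1. It runs to $y$, arriving at time $t_y=a(y)/\alpha$. It waits until the first time $t_1\ge t_y$ at which $z=\gamma(t_1)$ lies in $B(w,5r)$.
2. It simulates the strategy of Proposition 11 from $(y,z)$. It occupies the point of $B(w,\Lambda r)$ nearest to the simulated pursuer in the Euclidean norm.
3. As soon as the simulated pursuer is within $\kappa\eta$ of the evader, it chases.

Projection onto a closed convex set is $1$-Lipschitz, so phase 2 is admissible. That phase lasts at most $8r/(\alpha-1)$, and during it the evader stays in $B(w,\Lambda r)$. Hence the real pursuer is within $d_L$-distance $\kappa\eta$ of the evader when phase 3 starts.

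Now let $\gamma(T)=x\in\Gamma\cap B(w,r)$, and take the post $y$ from (6). Since $\|y-x\|\ge2r>\eta$, we have $\alpha t_y<a(x)=\alpha b(x)\le\alpha T$. Thus $t_1\le T$.

If $t_1=t_y$, then $b(z)\le t_y$, and (6) gives
$$\alpha\|z-x\|\ge\alpha b(x)-\alpha t_y=a(x)-a(y)\ge\|y-x\|-\eta .$$
If $t_1>t_y$, then $\|z-w\|=5r$, so $\|z-x\|\ge4r\ge\|y-x\|$. In both cases (5) holds. By Proposition 11, phase 3 starts no later than $T$. Lemma 1 gives the stated lag. ∎

### 5.2 Counting the balls

Area bounds the number of balls in the wide parts of $X$. In a narrow corridor, $\phi$ changes at a rate of at least about $\alpha-1$, so $\Gamma$ meets the corridor in only a few places. The next lemma combines these observations.

**Lemma 15.** *Let $W\subseteq\Gamma$ consist of points with $h>r$ whose pairwise $d_L$-distances exceed $r$. Let $A$ be the area of the Euclidean $r$-neighborhood of $W$. Then $|W|\le C_1n+8A/r^2$.*

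**Proof.** Rotate the axes so that neither is parallel to an edge of $X$ or to a line through two points of $V\cup\{p,e\}$. Call $x$ *wide* if the maximal vertical and horizontal segments through $x$ in $X$ are both longer than $r$.

If $x\in W$ is wide, then the convex set $B(x,r/2)$ contains a right triangle with legs $r/2$. These balls are pairwise disjoint. So $W$ has at most $8A/r^2$ wide points. By symmetry, it remains to show that $O(n)$ points of $W$ have a maximal vertical segment of length at most $r$.

Draw the maximal vertical segment in $X$ through every point of $V\cup\{p,e\}$. This gives the trapezoidal decomposition of $X$ into $O(n)$ convex cells [12, Chapter 6]. Each closed cell lies over an interval of abscissae, between an upper and a lower edge of $X$. In an unbounded cell, these edges may be absent.

Fix a closed cell. Let $Z$ be the union of its vertical sections that have length at most $r$ and abscissa within $d/(\alpha-1)$ of that of $e$. By (1), the sets $Z$ contain all the points to be counted. The section length is affine or infinite, so a nonempty $Z$ is a compact convex trapezoid, possibly degenerate. Choose points $z_1,z_2$ on its left and right sides.

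Let $x\in Z$. Every path from $p$ or $e$ to $x$ meets one of these two sides, and both sides have length at most $r$. Hence there are $i,j\in\{1,2\}$ such that
$$\big|a(x)-a(z_i)-\|x-z_i\|\big|\le2r,\qquad\big|b(x)-b(z_j)-\|x-z_j\|\big|\le2r .$$
Also, $x$ is within $r$ of a point of $[z_1,z_2]$. Let $t$ be the distance from $z_1$ to that point, and put $t_1=t$ and $t_2=\|z_1-z_2\|-t$. If $x\in\Gamma$, we obtain
$$\big|a(z_i)-\alpha b(z_j)+t_i-\alpha t_j\big|\le3(\alpha+1)r .$$

The expression inside the absolute value is affine in $t$, with slope at least $\alpha-1$ in absolute value. For each of the four pairs $(i,j)$, it therefore confines $t$ to an interval of length $6\kappa r$. Thus $\Gamma\cap Z$ is covered by four Euclidean discs of radius $(3\kappa+1)r$.

Since $Z$ is convex, the points of $W\cap Z$ are more than $r$ apart in the Euclidean norm. Comparing areas gives $|W\cap Z|\le4(6\kappa+3)^2$. Summing over the cells proves the lemma. ∎

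### 5.3 Proof of Theorem 10

Rescale so that $d=1$. Put $\eta=\varepsilon/(\kappa\Lambda)$ and $r_j=2^j\eta$. Let $J\ge0$ be the least integer with $r_J\ge n^{-1/2}$.

One pursuer chases from time $0$, which ensures capture by time $1/(\alpha-1)$. Next, apply Lemma 13 with radius $\Lambda\eta$ at every point of $V\cup\{p\}$. At most $n+1$ pursuers then guard $\Gamma\cap\{h\le\Lambda\eta\}$ with lag $\varepsilon$.

Divide the rest of $\Gamma$ into
$$\Gamma_j=\Gamma\cap\{\Lambda r_j<h\le2\Lambda r_j\}\quad(0\le j<J),\qquad\Gamma_J=\Gamma\cap\{h>\Lambda r_J\}.$$
Let $W_j$ be a maximal subset of $\Gamma_j$ with pairwise $d_L$-distances greater than $r_j$. The balls $B(w,r_j)$, $w\in W_j$, cover $\Gamma_j$.

For $j<J$, the $r_j$-neighborhood of $W_j$ lies in $n+1$ discs of radius $(2\Lambda+1)r_j$. For $j=J$, it lies by (1) in one disc of radius $1/(\alpha-1)+r_J$. In both cases its area is $O(nr_j^2)$. Lemma 15 gives $|W_j|=O(n)$.

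By Lemma 14, each set $\Gamma\cap B(w,r_j)$ with $w\in W_j$ can be guarded by at most $19\cdot2^{j/2}$ pursuers, with lag $\kappa\eta/(\alpha-1)\le\varepsilon$. Since $2^J\le\max\{1,2n^{-1/2}/\eta\}$, the total number of pursuers is at most
$$n+2+O(n)\sum_{j=0}^J2^{j/2}=O\big(n+n^{3/4}\varepsilon^{-1/2}\big).$$

This team guards all of $\Gamma$ with lag $\varepsilon$. The evader is in $\mathcal D$ until its first visit to $\Gamma$, and it travels at most $\varepsilon$ between that visit and capture. Hence the team holds $\mathcal D$ within $\varepsilon$. ∎

The constant $C$ in this proof stays bounded when $\alpha$ ranges over a compact subset of $(1,\infty)$.

## 6. Application

In a static target defense game, the evader tries to reach a set $\mathcal T\subseteq X$ before capture. Our results give the number of defenders needed to turn a margin between $\mathcal D$ and $\mathcal T$ into a guarantee.

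**Corollary 16.** *Let $n\ge1$ and $0<\varepsilon\le\varepsilon_0$. If $X$ has at most $n$ vertices and $d_L(\mathcal D,\mathcal T)>\varepsilon d$, then $CF(n,\varepsilon)$ pursuers starting at $p$ can defend $\mathcal T$. Conversely, there is such a game in which an evader that observes nothing reaches $\mathcal T$ with probability at least*
$$1-\frac{k}{cF(n,\varepsilon)}$$
*against any randomized non-anticipative strategy of $k$ pursuers starting at $p$.*

**Proof.** The first claim follows from Theorem 10. For the second, let $\mathcal T$ be the set of endpoints of the runs in Theorem 9. The evader picks a run uniformly, independently of the pursuers' random choices. For each value of those choices, Lemma 6 shows that at most $k$ runs are stopped. ∎

The tolerance can also be exchanged for a capture radius or for speed. Below, $\mathcal D$ remains the region defined by the ratio $\alpha$ and zero capture radius.

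**Corollary 17.** *Let $n\ge1$ and $0<\varepsilon\le\varepsilon_0$. Give the pursuers either capture radius $\varepsilon d/2$, measured by $d_L$, or speed $\alpha+\varepsilon/2$. In both cases, the worst-case number of pursuers needed to capture the evader no later than its first exit from $\mathcal D$ is $\Theta(F(n,\varepsilon))$.*

**Proof.** The lower bounds follow from Theorem 9 and the last sentence of Lemma 6.

For the capture radius, use Theorem 10 with lag $\varepsilon d/(2(\alpha+1))$. If the evader reaches $\Gamma$ before point capture, then the pursuer that later meets it is already within $\varepsilon d/2$.

For the speed, use Theorem 10 with the ratio $\alpha'=\alpha+\varepsilon/2$. The dominance region for $\alpha'$ lies in $\mathcal D$. On the set $\{a=\alpha'b\}$, inequality (1) gives $\phi=\varepsilon b/2\ge\varepsilon d/(2(\alpha+2))$. A lag of $\varepsilon d/(4(\alpha+1)(\alpha+2))$ therefore keeps $\phi$ positive along the evader's trajectory until capture. ∎

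Finally, suppose that a single pursuer receives $\beta$ bits at time $0$ from an adviser who knows $\gamma$. The bits select one of $2^\beta$ non-anticipative strategies. This pursuer can hold $\mathcal D$ within $\varepsilon$ exactly when a team of $2^\beta$ can, because the adviser may name the team member that captures first. By Theorem 3, the foresight needed in the worst case is $\log_2F(n,\varepsilon)+O(1)$ bits.

## 7. Conclusion

For a fixed speed ratio and small $\varepsilon$, holding a dominance region within $\varepsilon$ in a polygonal region with $n$ vertices takes $\Theta(n+n^{3/4}\varepsilon^{-1/2})$ non-anticipative pursuers from a common starting point in the worst case. The exponent of $\varepsilon$ already appears at a single corner. The exponent $3/4$ comes from packing order $n$ rooms into a bounded area.

The regions of Section 4 have thin corridors and order $n$ holes. We have not determined the optimal team size for simply connected regions, or the sharp dependence of the constants on $\alpha$.

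## Appendix A. Proof of Proposition 11

Assume that $y\ne z$, and let $\nu=(y-z)/\|y-z\|$ and $u=\dot\gamma$. The pursuer occupies $\gamma(t)+\lambda(t)\nu$. Here $\lambda(0)=\|y-z\|$, and $\dot\lambda$ is the negative root of $\|u+\dot\lambda\nu\|=\alpha$. This strategy is non-anticipative. Since $\dot\lambda\le1-\alpha$, capture occurs within the stated time.

The current Apollonius disc has center and radius
$$o=\gamma-\frac{\lambda\nu}{\alpha^2-1},\qquad R=\frac{\alpha\lambda}{\alpha^2-1}.$$
Substituting $-2\dot\lambda\,u\cdot\nu=\|u\|^2+\dot\lambda^2-\alpha^2$ gives, almost everywhere,
$$\|\dot o\|^2=\dot R^2-\frac{\alpha^2(1-\|u\|^2)}{\alpha^2-1}\le\dot R^2 .$$
Since $\dot R<0$, the function $G(t)=\|x-o(t)\|-R(t)$ is nondecreasing for every fixed $x$.

The initial open disc is $\{x':\|y-x'\|>\alpha\|z-x'\|\}$. If $x$ satisfies (5), moving it directly away from $z$ by $\eta/(\alpha-1)$ gives a point outside this disc. So $G(0)\ge-\eta/(\alpha-1)$. When $\gamma(t)=x$, we have $G(t)=-\lambda(t)/(\alpha+1)$. Hence $\lambda(t)\le\kappa\eta$. ∎

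## Appendix B. Proof of Proposition 12

A shortest path from $w$ of length less than $h(w)$ meets no vertex, so it is a segment. Therefore
$$B(w,r)=\{x:[w,x]\subseteq X,\ \|x-w\|\le r\},$$
which is compact and connected.

Let $x\in B(w,r)$. Since $x$ is not a vertex, $X\cap U$ is a disc or a half-disc for every sufficiently small closed disc $U$ centered at $x$. For small $U$, all points of $X\cap U$ are at $d_L$-distance less than $h(w)$ from $w$. Thus
$$B(w,r)\cap U=X\cap U\cap\{x':\|x'-w\|\le r\},$$
which is convex.

The Tietze–Nakajima theorem [13] states that a closed connected subset of Euclidean space is convex if each of its points has a convex relative neighborhood. Hence $B(w,r)$ is convex. ∎
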